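# Guarding Every Direction around a 3D Target: Escape-Window Bounds for Sparse Teams with Bounded Path Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encirclement controller of Franchi, Stegagno and Oriolo enforces an *escape window*, the time between consecutive visits to a point of a circle around the target. We study how short this window can be made when every direction in space must be visited. Each of $n$ robots guards the directions within an angle $a$ of its own, and moves on the sphere of directions with speed at most $v$ and geodesic curvature at most $\kappa>0$. For sparse teams ($na$ small in terms of $\kappa$), we prove that the optimal window is $2\pi/(nav)$ times a factor that is $\pi/2-\Theta(\kappa^2)$ for small $\kappa$ and $1+\Theta(\kappa^{-2})$ for large $\kappa$. A uniformly rotating encirclement plane attains the factor $\pi/2$, and a twisted ring attains both orders. The lower bounds hold for any controller, and rest on an extension of Fejes Tóth's zone theorem from great circles to curves of bounded curvature.

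## 1 Introduction

Keeping a team of robots in circular motion around a target is a basic way to escort or confine it. Such motions were stabilized in the plane by Sepulchre et al. (2007), among others. Recent designs for aerial vehicles use a ring (Silveria et al., 2026) or spread the team over a sphere (Cavalheiro and Guerreiro, 2026).

Franchi et al. (2016) give a decentralized solution in 3D with two distinctive features. Their Controller 2 enforces a prescribed escape window, which is the analogue of the refresh time in patrolling (Pasqualetti et al., 2012). In addition, the encirclement plane may be rotated at will. One of their simulations combines the two features. However, the guarantee concerns only the encirclement circle, whereas a target in space can leave in any direction. This raises two questions. What window can the scheme guarantee over all directions? How much could be gained by moving the plane differently, or by giving up the ring?

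Comparing the area swept by the robots with the area of the sphere gives a first lower bound. The sphere-filling ropes of Gerlach and von der Mosel (2011) sweep without any overlap, but their curvature is unbounded as the swept strip becomes thin.

At the other extreme, Fejes Tóth (1973) conjectured that zones around great circles must have total width at least $\pi$ to cover the unit sphere. For thin zones, this is $\pi/2$ times what area alone requires. Jiang and Polyanskii (2017) proved the conjecture. Building on Ortega-Moreno (2021) and Zhao (2022), Glazyrin et al. (2023) extended it to arbitrary circles, and to algebraic curves with a bound in terms of the degree.

These are the closest results known to us, but they do not bound the length of general robot paths. In one revolution, a path of curvature $\kappa$ can drift from a great circle by an amount of order $\kappa$, which may be arbitrarily many strip widths.

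This paper determines the effect of a curvature bound for sparse teams. Let $S^*$ be the optimal window and let $S_0=2\pi/(nav)$ be the value given by area. We prove that, for every $\kappa>0$ and all sufficiently small $na$,

$$
S_0<S^*<\frac{\pi}{2}S_0,\qquad c\,\kappa^2\le\frac{\frac{\pi}{2}S_0-S^*}{S^*-S_0}\le C\kappa^2, \tag{1}
$$

where $c,C>0$ are absolute constants, which we do not compute. The contributions behind (1) are:

- a tuning of the rotating plane that attains $\frac\pi2S_0$ asymptotically, and a twisted ring that improves on it with the same communication requirements;
- a zone theorem for curves: if the $a$-neighborhoods of $n$ arcs of curvature at most $\kappa$ cover the sphere, their total length $L$ satisfies $aL\ge\pi^2-C(\kappa^2+na)$;
- a proof that, for every finite $\kappa$, a sparse team wastes a fraction of its sweep of order at least $(1+\kappa)^{-2}$.

Section 2 states the problem. Section 3 gives the constructions, and Section 4 proves the lower bounds and (1). Section 5 lists some open questions.

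## 2 Problem Formulation

The main symbols are listed in Table 1. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

| Symbol | Meaning |
|---|---|
| $\mathbb S$ | unit sphere of directions, with angular distance |
| $n$, $y_i$ | number of robots, direction of robot $i$ |
| $a$ | guard radius |
| $v$, $\kappa$ | bounds on speed and geodesic curvature on $\mathbb S$ |
| $s$, $S$ | escape window on the ring, on the sphere |
| $Z(\alpha)$ | rotation by $\alpha$ about the fixed axis $e_3$ |
| $\gamma,T,\nu,k$ | a curve on $\mathbb S$, its tangent, normal and geodesic curvature |

*Table 1. Notation.*

The robots are velocity-controlled points $p_i\in\mathbb R^3$, and the target is at $p_{\mathcal T}$. The direction of robot $i$, in a frame that does not rotate, is
$$y_i=\frac{p_i-p_{\mathcal T}}{\|p_i-p_{\mathcal T}\|}\in\mathbb S .$$
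The robot *guards* the directions within distance $a$ of $y_i$. For example, a robot at distance $\rho$ with sensing range $R<\rho$ has $a=\arcsin(R/\rho)$.

A motion has *spherical escape window* $S$ if, for all sufficiently large $t$, every direction is guarded at some instant of $[t,t+S]$.

A $C^2$ curve $\gamma$ on $\mathbb S$, parametrized by arc length $\ell$, satisfies
$$
\gamma'=T,\qquad T'=-\gamma+k\nu,\qquad \nu'=-kT,\qquad\text{where }\nu=\gamma\times T. \tag{2}
$$
A motion is *$(v,\kappa)$-admissible* if each $y_i$ travels with speed at most $v$ along such a curve with $|k|\le\kappa$. For a robot orbiting a fixed target at constant distance, $|k|$ is the ratio of sideways to centripetal acceleration.

**Problem (Spherical Escape Window).** Find the infimum $S^*=S^*(n,a,v,\kappa)$ of the spherical escape windows of $(v,\kappa)$-admissible motions.

No formation or information pattern is imposed, so the lower bounds also apply to centralized planners. We consider *sparse* teams, for which $na$ is small. Such a team guards only a small part of any great circle at a given instant.

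## 3 Encirclement on a Rotating Ring

### 3.1 Planar Ring

We use the following result of Franchi et al. (2016, Proposition 2). Assign $\rho^*,s>0$ and a moving frame centered at the target, known to the robots. Under Controller 2, in the cylindrical coordinates of that frame, the radii tend to $\rho^*$, the heights to $0$, the phase gaps to $2\pi/n$, and the phase rates to $\omega=2\pi/(ns)$. Convergence is exponential. Each robot uses the phases of its two neighbors and does not know $n$.

**Proposition 1 (Rotating Plane).** *Let the encirclement plane rotate about a fixed diameter of the ring at a constant rate $\Omega\in(0,2a/s)$. Then Controller 2 has spherical escape window $\pi/\Omega+s$.*

*Proof.* Take the diameter along $e_3$. The robots converge to a motion
$$y_i=Z(\Omega t)(\sin\phi_i,0,\cos\phi_i),\qquad \phi_i=\phi_0+\omega t+2\pi i/n .$$
Any direction $x$ lies on the rotating circle at the times $\tau$ of an arithmetic progression with step $\pi/\Omega$. Let $\phi$ be its phase at such a time. Some robot has phase $\phi$ at a time $\tau+h$ with $|h|\le s/2$. It is then at $Z(\Omega h)x$, within $\Omega s/2<a$ of $x$. The strict inequality absorbs the vanishing transient. ∎

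The second simulation of Franchi et al. has $s=0.78$ s and $\Omega=0.15$ rad/s. It therefore has a spherical window of less than $22$ s for every $a>0.0585$.

As $\Omega\to2a/s$, the window tends to $(\frac{\pi}{2a}+1)s$, and the maximal speed tends to $\omega\sqrt{1+(na/\pi)^2}$. The ratio $S/S_0$ thus tends to $\pi/2$ as $na\to0$.

### 3.2 Twisted Ring

The planar ring sweeps without overlap only at the equator. We now bend it so that it crosses the equator obliquely, which permits a faster rotation. For $\mu>0$, define
$$
J(\theta)=(1+\mu\sin^4\theta)^{1/4},\qquad
\Phi(\theta)=\int_0^\theta\frac{\sqrt\mu\,\sin u}{\sqrt{1+J(u)^2}}\,du,
$$
$$
\Gamma(\theta)=Z(\Phi(\theta))(\sin\theta,0,\cos\theta).
$$
The function $\Phi$ is even and $2\pi$-periodic, and $\|\Gamma'\|^2=1+\Phi'^2\sin^2\theta=J^2$. Hence $\Gamma$ is a smooth simple closed curve through both poles, with $\Gamma(-\theta)=Z(\pi)\Gamma(\theta)$. Its length is $\lambda=\int_0^{2\pi}J\,d\theta$.

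Let $\xi_T,\xi_\nu$ be the components of $e_3\times\Gamma$ along $T$ and $\nu$. Set $\beta=(1+\mu)^{-1/4}$ and
$$
I(\mu)=\frac{\beta\lambda}{4}=\int_0^{\pi/2}\Big(\frac{1+\mu\sin^4\theta}{1+\mu}\Big)^{1/4}d\theta .
$$

**Lemma 1.** *The curve $\Gamma$ satisfies $|\xi_\nu|\le\beta$ and $|k|\le C_0\min\{\mu^{1/2},\mu^{1/4}\}$, with $C_0$ absolute. Moreover,*
$$
I(\mu)\le\frac\pi2\Big(1-\frac{5}{32}\,\frac{\mu}{1+\mu}\Big),\qquad I(\mu)\le1+C\mu^{-1/2}. \tag{3}
$$

*Proof.* We have $\xi_T=\Phi'\sin^2\theta/J$ and $|\xi_\nu|=|\sin\theta|/J$. The latter increases with $|\sin\theta|$, so it is at most $\beta$.

By (2), $d\xi_T/d\ell=k\xi_\nu$, which gives $|k|=|d\xi_T/d\theta|/|\sin\theta|$. With $u=\mu^{1/4}\sin\theta$,
$$
\xi_T=\mu^{-1/4}F(u),\qquad F(u)=u^3\big(1+u^4+\sqrt{1+u^4}\big)^{-1/2}.
$$
Since $|F'(u)|\le C\min\{u^2,1\}$, we get $|k|\le\mu^{1/4}|F'(u)/u|\le C\mu^{1/4}\min\{|u|,1\}$. The curvature bound follows from $|u|\le\mu^{1/4}$.

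By concavity, the integrand of $I$ is at most $1-\frac{\mu}{4(1+\mu)}(1-\sin^4\theta)$. It is also at most
$$(\sin^4\theta+1/\mu)^{1/4}\le\sin\theta+\min\{\mu^{-1/4},(4\mu\sin^3\theta)^{-1}\}.$$
Integrating these two bounds gives (3). ∎

**Proposition 2 (Twisted Ring).** *Fix $\mu,\kappa>0$ with $C_0\min\{\mu^{1/2},\mu^{1/4}\}<\kappa$. Then $S^*\le(I(\mu)+o(1))S_0$ as $na\to0$.*

*Proof.* Let $\gamma$ be the arc-length parametrization of $\Gamma$. Fix $\varepsilon\in(0,1)$ and consider the motion
$$
y_i(t)=Z(\Omega t)\,\gamma(Vt+i\lambda/n),\qquad \Omega=\frac{2(1-\varepsilon)nav}{\beta\lambda},\qquad V=v-\Omega. \tag{4}
$$
Its speed is at most $v$. The curvature of each path differs from that of $\gamma$ by $O_\mu(\Omega/v)=O_\mu(na)$. The motion is therefore admissible for small $na$.

The curve $\Gamma$ meets each parallel at two opposite longitudes. Thus, for any direction $x$, there is an arithmetic progression of times $\tau$, with step $\pi/\Omega$, at each of which $x=Z(\Omega\tau)\gamma(\ell_0)$ for some $\ell_0$. Evaluate $\xi_T,\xi_\nu$ at $\ell_0$, and choose $i$ and $h$ so that
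$$
V(\tau+h)+i\lambda/n\equiv\ell_0-\Omega h\,\xi_T \pmod\lambda,\qquad |h|\le\frac{\lambda}{2n(V-\Omega)}.
$$
This is possible because $h$ has coefficient $V+\Omega\xi_T\ge V-\Omega$.

Now $y_i(\tau+h)=Z(\Omega\tau)Z(\Omega h)\gamma(\ell_0-\Omega h\xi_T)$. The tangential displacement from $x$ cancels to first order, so
$$
\operatorname{dist}(y_i(\tau+h),x)\le\beta|\Omega h|+O_\mu(\Omega^2h^2)\le(1-\varepsilon+o(1))\,a .
$$
Hence (4) has window
$$\frac\pi\Omega+\frac{\lambda}{n(V-\Omega)}=\Big(\frac{I(\mu)}{1-\varepsilon}+o(1)\Big)S_0 .$$
Since $\varepsilon$ is arbitrary, the claim follows. ∎

### 3.3 Decentralized Implementation

The twisted ring needs no additional communication. Let $\theta(\phi)$ be the inverse of $\phi(\theta)=\frac{2\pi}\lambda\int_0^\theta J$. Map the point of colatitude $\phi$ and longitude $\alpha$ to the point of colatitude $\theta(\phi)$ and longitude $\alpha+\Phi(\theta(\phi))$. This is a diffeomorphism $\Theta$ of $\mathbb S$, which we extend radially to $\mathbb R^3\setminus\{0\}$. It takes uniform motion on a great circle through the poles to uniform motion on $\Gamma$.

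Velocity-controlled robots can run Controller 2, with $s=\lambda/(nV)$, in the coordinates $\Theta^{-1}(Z(-\Omega t)(p_i-p_{\mathcal T}))$. They then converge to (4), up to a common phase shift.

## 4 Limits on the Escape Window

Define a *$\kappa$-cover* to be a family of $n$ arcs of class $C^2$ with $|k|\le\kappa$, whose closed $a$-neighborhoods cover $\mathbb S$. The arcs may intersect themselves and each other. Let $L$ be their total length, and let $L(U)$ be their length in a set $U$, counted with multiplicity.

The paths traced by an admissible motion during one window form a $\kappa$-cover with $L\le nvS$. Therefore
$$
S/S_0\ge aL/(2\pi). \tag{5}
$$

### 4.1 Two Preliminary Results

For $U\subset\mathbb S$, let $U^a$ be the set of points within distance $a$ of some point of $U$.

**Lemma 2.** *If $a<\pi/2$ and $\kappa\tan a\le1$, then every $\kappa$-cover and Borel set $U$ satisfy*
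$$\operatorname{area}(U)\le2aL(U^a)+2\pi na^2.$$

*Proof.* The caps of radius $a$ around the endpoints have total area at most $2\pi na^2$. Every other point of $U$ has the form $\cos d\,\gamma(\ell)+\sin d\,\nu(\ell)$, where $|d|\le a$ and $\gamma(\ell)\in U^a$ is a nearest point of the arcs. This *normal map* has Jacobian $\cos d-k\sin d\ge0$, whose integral over $[-a,a]$ is $2\sin a\le 2a$. ∎

The second lemma says that a maximum cannot lie close to a convex corner.

**Lemma 3.** *Let $d\ge0$ and $b,\Lambda>0$. Let $h$ be defined on an open interval containing $[0,2d]$, with its maximum at $0$. Suppose that $h(\theta)+\Lambda\theta^2/2$ is convex and that $h'$ jumps by at least $2b$ at $d$. Then $d\ge b/\Lambda$.*

*Proof.* Maximality gives $h'(0^-)\ge0\ge h'(0^+)$, and convexity gives $h'(0^-)\le h'(0^+)$. Thus $h'(0)=0$ and $d>0$. It follows that $0\ge h(2d)-h(0)\ge-2\Lambda d^2+2bd$. ∎

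Finding an uncovered point by maximizing a function with corners goes back to Bang (1951) and Bognár (1961). We use the profile
$$G(d)=|d|-d^2/\pi,\qquad |d|\le\pi/2 .$$
If $d$ is the signed distance from a great circle, then $G=\pi/4-t^2/\pi$, where $t$ is the distance from its nearer pole. Maximizing a sum of such terms amounts to taking a Fréchet mean in the projective plane. That such means avoid the cut loci of the data is known in statistics (Le and Barden, 2014; Hotz and Huckemann, 2015).

### 4.2 Slowly Turning Robots

**Proposition 3 (Zone Theorem for Curves).** *Every $\kappa$-cover satisfies*
$$aL\ge\pi^2-C(\kappa^2+na).$$

*Proof.* By enlarging $C$, we may assume that $\kappa$ and $na$ are below a small absolute constant, and that $aL\le\pi^2$. We construct a function with a corner along each arc and bound its second derivative. We then cancel the error of first order in $\kappa$ and apply Lemma 3.

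*Step 1: Weights.* Prolong each arc at both ends by a piece of length $1$ on which $k$ goes linearly to $0$, followed by a geodesic piece of length $1$. Choose a smooth weight $w(\ell)\in[0,1]$ that equals $1$ outside the geodesic pieces and vanishes near the new endpoints. We take $w',w''$ to be $O(1)$ and supported in the interior of the geodesic pieces. For a function $f$ on the prolonged arcs, put
$$
[f]=\frac1{2\pi}\sum_{i=1}^n\int wf\,d\ell,\qquad N=[1]\le\frac{L}{2\pi}+n .
$$

For $x\in\mathbb S$, define $d=d(x,\ell)\in[-\frac\pi2,\frac\pi2]$ and $\sigma=\sigma(x,\ell)$ by
$$
x=\cos d\,(\cos\sigma\,\gamma-\sin\sigma\,T)+\sin d\,\nu .
$$
For fixed $x$ and $|d|<\pi/2$, equations (2) give
$$
d'=k\sin\sigma,\qquad\sigma'=1-k\tan d\cos\sigma. \tag{6}
$$
Call $\ell$ a *foot* of $x$ if $|d|<\pi/4$ and $\sigma\equiv0\pmod{2\pi}$. Write $\{f\}$ for the sum of $wf$ over all feet of $x$ on all arcs.

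Let $B$ be the $2\pi$-periodic function equal to $\frac12-\frac{\sigma}{2\pi}$ on $(0,2\pi)$. Where $|d|<\pi/4$ we have $\sigma'>0$. There, the derivative of $B(\sigma)$ with respect to $\ell$ is $-\sigma'/2\pi$ plus a unit mass at each foot. Let $f$ be Lipschitz in $\ell$ and vanish where $|d|\ge\pi/4$. Integration by parts and (6) yield
$$
\{f\}=[f]-[kf\tan d\cos\sigma]-2\pi[B(\sigma)f']+O(n\sup|f|), \tag{7}
$$
where the last term comes from $w'$.

*Step 2: The potential.* Fix a smooth even cutoff $\chi$, supported in $(-\pi/4,\pi/4)$ and equal to $1$ near $0$. Put $G_1=\chi G$ and $G_2=(1-\chi)G$, and define
$$
H_0(x)=\{G_1(d)\}+[G_2(d)] .
$$
The second term is smooth, because $G_2(d)=\pi/4-\operatorname{dist}(x,\pm\nu)^2/\pi$ near $x=\pm\nu$.

For the first term, note that the normal map is a local $C^1$ diffeomorphism for $|d|\le\pi/4$. Locally, finitely many feet contribute, and each is a $C^1$ function of $x$. The value of $d$ at a foot is a $C^2$ function of $x$, since its gradient $-\sin d\,\gamma+\cos d\,\nu$ is $C^1$. The weight at a foot is smooth, since it varies only on geodesic pieces.

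Thus $H_0$ is continuous, and $C^2$ away from the arcs. Near an arc, the corresponding term is $|wd|-wd^2/\pi$. Along any great circle, all jumps of $H_0'$ are therefore nonnegative. At an orthogonal crossing with $w=1$, the jump is at least $2$.

*Step 3: The second derivative.* Traverse a great circle with unit pole $m$ at unit speed. Let $x$ be a point of it that is not on the arcs, and put $\zeta=\langle\nu,m\rangle$.

For fixed $\ell$, the function $d(\cdot,\ell)$ has unit gradient. Its Hessian has eigenvalue $0$ along the gradient and $-\tan d$ along the level curve. The component of our velocity along the level curve is $\pm\zeta/\cos d$. Hence the second derivative of $G_j(d(\cdot,\ell))$ along the great circle is
$$
G_j''(d)+A_j(d)\zeta^2,\qquad A_j=-\frac{G_j''+G_j'\tan d}{\cos^2d}. \tag{8}
$$
Here $G_1''$ denotes the smooth function that equals $-2/\pi$ near $0$. The functions $A_1$ and $|G_1'|$ are Lipschitz. With $t=\pi/2-|d|$, the inequality $1-t\cot t\ge t^2/3$ gives
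$$
G_1''+G_2''=-\frac2\pi,\qquad A_1+A_2=\frac2\pi\,\frac{1-t\cot t}{\sin^2t}\ge\frac{2}{3\pi}. \tag{9}
$$
At $t=0$ these formulas are understood by continuity.

When $\ell$ is a foot that moves with $x$, the gradient of $d$ at $x$ is the same as above. The eigenvalue $-\tan d$ is replaced by
$$-\frac{\sin d+k\cos d}{\cos d-k\sin d}=-\tan d+O(\kappa).$$
Each geodesic piece contains at most one foot, so derivatives of the weights contribute $O(n)$. Consequently,
$$
H_0''=\{G_1''\}+[G_2'']+\{A_1\zeta^2\}+[A_2\zeta^2]+O\big(\kappa\{|G_1'|\zeta^2\}+n\big).
$$

For $f=A_1\zeta^2$ and for $f=|G_1'|\zeta^2$, we have $|f|\le C|\zeta|$ and $|f'|\le C\kappa|\zeta|$, because $|d'|,|\zeta'|\le\kappa$. Thus (7) gives $\{f\}=[f]+O(\kappa[|\zeta|]+n)$.

For $f=G_1''(d)$, equation (7) gives $\{G_1''\}=[G_1'']+E(x)+O(n)$, where
$$
E(x)=[k\Psi],\qquad\Psi=-G_1''(d)\tan d\cos\sigma-2\pi G_1'''(d)B(\sigma)\sin\sigma .
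$$

Define the quadratic form $Q(m)=[\langle\nu,m\rangle^2]/N$, which has trace $1$. By (9) and the Cauchy–Schwarz inequality,
$$
H_0''\ge-\frac{2N}\pi+E(x)+\frac{2N}{3\pi}Q(m)-C\kappa N\sqrt{Q(m)}-Cn. \tag{10}
$$

*Step 4: The form $Q$ is small near at most one axis.* Let $q_1\le q_2\le q_3$ be the eigenvalues of $Q$. Let $m_0$ and $u$ be unit eigenvectors for $q_1$ and $q_3$. Apply Lemma 2 to the cap of radius $\pi/6$ around $u$. It shows that a length at least $c/a$ of the original arcs lies within $\pi/3$ of $u$. Since $N\le C/a$,
$$
2q_2\ge1-q_3=\frac{[1-\langle\nu,u\rangle^2]}{N}\ge\frac{[\langle\gamma,u\rangle^2]}N\ge c .
$$
Choose the sign of $m$ so that $\langle m,m_0\rangle\ge0$. Then
$$
Q(m)\ge q_2\big(1-\langle m,m_0\rangle^2\big)\ge c\,\|m-m_0\|^2. \tag{11}
$$

*Step 5: Cancelling the first-order error.* Since $B(\sigma)\sin\sigma$ is Lipschitz, $\Psi$ is a Lipschitz function of $x$ for each $\ell$, with an absolute constant. Therefore $E$ and its Lipschitz constant are $O(\kappa N)$.

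Moreover, $\Psi$ is odd in $d$, so its mean vanishes on every great circle through $\pm\nu$. Let $K$ be the great circle with pole $m_0$. A rotation by the angle $\arcsin|\langle\nu,m_0\rangle|$ carries $K$ to a circle through $\pm\nu$. The mean $\bar E$ of $E$ on $K$ thus satisfies
$$
|\bar E|\le C\kappa\big[|\langle\nu,m_0\rangle|\big]\le C\kappa N\sqrt{Q(m_0)}\le C\kappa N\sqrt{Q(m)}. \tag{12}
$$

Let $\psi$ be the periodic, zero-mean solution of $\psi''=\bar E-E$ on $K$. Taking $K$ as the equator, extend it to $\mathbb S$ as $\psi(\text{longitude})\,\chi(\text{latitude})$. The Hessian of the extension is Lipschitz with constant $O(\kappa N)$.

A rotation by $O(\|m-m_0\|)$ carries the great circle with pole $m$ onto $K$. Along that circle, (11) and (12) therefore give
$$
|E+\psi''|\le|\bar E|+C\kappa N\|m-m_0\|\le C\kappa N\sqrt{Q(m)} .
$$

Set $H=H_0+\psi$. Insert the last bound in (10), and use $\frac2{3\pi}Q-C\kappa\sqrt Q\ge-C'\kappa^2$. Away from the arcs, along every great circle, we obtain
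$$
H''\ge-\Lambda,\qquad\Lambda=\frac L{\pi^2}+C\kappa^2L+Cn .
$$
By Crofton's formula, almost every great circle meets the arcs in finitely many points. The jumps there are nonnegative, so $H+\Lambda\theta^2/2$ is convex in the arc length $\theta$ along such a circle. By continuity of $H$, the same holds along all great circles.

*Step 6: The maximum.* Let $x_0$ maximize $H$. It lies within $a$ of a point $\gamma(\ell_0)$ of an original arc. Minimize the distance from $x_0$ to $\gamma(\ell)$ over $|\ell-\ell_0|\le1$, where $w=1$. Since $a$ and $\kappa$ are small, the minimum is attained in the interior.

Hence some great circle through $x_0$ crosses this piece orthogonally, at distance at most $a$ from $x_0$. Lemma 3 with $b=1$ gives $a\Lambda\ge1$. Together with $aL\le\pi^2$, this proves the claim. ∎

In particular, for a sparse team, no gentle motion of the encirclement plane improves appreciably on Proposition 1.

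**Corollary 1.** *Consider the steady state of Controller 2. Suppose that the angular velocity $\varpi(t)$ of the frame is $C^1$, lies in the encirclement plane, and satisfies $\|\varpi\|\le\varepsilon\omega$ and $\|\dot\varpi\|\le\varepsilon\omega^2$. Then every spherical escape window satisfies*
$$S\ge\big(1-C(\varepsilon^2+na)\big)\frac{\pi s}{2a}.$$

*Proof.* We may assume $\varepsilon\le1$. Let $z$ be the unit normal of the plane, and put $W=\omega z+\varpi$. Then $\dot y_i=W\times y_i$, so the speed lies between $\omega$ and $\omega\sqrt{1+\varepsilon^2}$. Furthermore,
$$\ddot y_i=\dot W\times y_i+\langle\varpi,y_i\rangle W-\|W\|^2y_i .$$
Since $\|\dot W\|\le2\varepsilon\omega^2$, the geodesic curvature is at most $4\varepsilon$. Apply Proposition 3 with $L\le2\pi\sqrt{1+\varepsilon^2}\,S/s$. ∎

### 4.3 Arbitrary Curvature Bounds

For large $\kappa$, Proposition 3 is weaker than the area bound, and the obstruction is topological. Somewhere on the sphere the paths have no prevailing direction. We show that their strips must overlap there.

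**Proposition 4 (Unavoidable Overlap).** *There is an absolute constant $c>0$ such that every $\kappa$-cover with $na\le c/(1+\kappa)^2$ satisfies*
$$aL\ge2\pi+\frac{c}{(1+\kappa)^2}.$$

*Proof.* Suppose not. Then there is a sequence of covers, and numbers $\varepsilon\to0$, such that $na$ and $aL-2\pi$ are both at most $\varepsilon^4/(1+\kappa)^2$. The parameters $n,a,\kappa$ may vary along the sequence. Put $\delta=\varepsilon/(1+\kappa)$ and $b=a/\delta$. Then
$$
na\le\varepsilon^2\delta^2,\qquad aL\le2\pi+\varepsilon^2\delta^2,\qquad nb\to0. \tag{13}
$$

*Step 1: A point with no prevailing direction.* Fix a smooth radial function $g\ge0$ on $\mathbb R^3$, supported in the unit ball, with integral $1$ over planes through the origin. Let $P_x$ be the orthogonal projection onto the tangent plane at $x$. The symmetric tensor
$$
M(x)=\sum_{i=1}^n\int g\Big(\frac{\gamma-x}{\delta}\Big)(P_xT)(P_xT)^{\top}d\ell
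$$
depends continuously on $x$. If its two eigenvalues on the tangent plane were always distinct, its leading eigenspace would be a continuous tangent line field on $\mathbb S$. No such field exists. Hence $M(x_0)$ is a multiple of the identity on the tangent plane at some $x_0$.

Project the hemisphere centered at $x_0$ onto this tangent plane, and magnify by $1/\delta$. Let $D_r$ be the disk of radius $r$ around the origin. On $D_3$, lengths and areas are distorted only by the magnification and a factor $1+o(1)$. The images of the arcs have curvature $O(\delta(1+\kappa))=O(\varepsilon)$.

*Step 2: The limiting density.* Let $\vartheta$ be $2b$ times the length measure on the images of the arcs. Apply Lemma 2 to a set $U$ and to the complement of $U^a$. With (13), this gives
$$
2aL(U^a)\ge\operatorname{area}(U)-o(\delta^2),\qquad 2aL(U)\le\operatorname{area}(U^a)+o(\delta^2).
$$
Since $b\to0$, the $\vartheta$-measure of every fixed disk in $D_3$ tends to its area. Thus $\vartheta$ converges weakly to Lebesgue measure there.

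*Step 3: The potential.* Prolong each arc that ends in $D_3$ until it leaves $D_3$, keeping its curvature $O(\varepsilon)$. This adds only $O(nb)=o(1)$ to $\vartheta$. Consider the maximal subarcs in $D_3$ that meet $D_2$. Each has length at least $2$, so there are $O(1/b)$ of them.

In suitably rotated coordinates, the $j$-th subarc is the zero set in $D_3$ of a function $f_j(y)=y_2-r_j(y_1)$, with $r_j',r_j''=O(\varepsilon)$. Define
$$h=b\sum_j|f_j| .$$
These functions are uniformly bounded and uniformly Lipschitz. Let $\eta$ denote the unit normal of the subarcs. In the sense of distributions on $D_2$,
$$
\nabla^2h=(1+O(\varepsilon))\,\eta\eta^{\top}\vartheta+O(\varepsilon), \tag{14}
$$
where the last term is a bounded matrix function.

Pass to a subsequence along which $h\to h_\infty$ uniformly. Taking traces in (14) gives $\Delta h_\infty=1$. Thus $h_\infty$ is smooth, and the entries of its Hessian are harmonic.

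The matrix $I-\eta\eta^\top$ is the projection onto the tangent of the subarc. The choice of $x_0$ and (14) therefore imply that $\int g\,\nabla^2h_\infty$ is a multiple of the identity. By the mean value property,
$$\nabla^2h_\infty(0)=\tfrac12I .$$

*Step 4: The contradiction.* The function $h_\infty(y)-\langle\nabla h_\infty(0),y\rangle-\frac38\|y\|^2$ has a strict local maximum at $0$. Hence, on a fixed small closed disk, the function
$$H(y)=h(y)-\langle\nabla h_\infty(0),y\rangle-\tfrac38\|y\|^2$$
attains its maximum at a point $y_0\to0$. By (14), $H''\ge-\frac34-o(1)$ along every line.

By the covering property, $y_0$ lies within $(1+o(1))b$ of some subarc. The normal line at a nearest point of that subarc passes through $y_0$. Along this line, the slope of $H$ jumps by at least $2b$ at the subarc. Lemma 3 gives
$$(1+o(1))\,b\ge\frac{b}{3/4+o(1)},$$
which is false. ∎

### 4.4 The Optimal Window

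**Proposition 5 (Optimal Window for Sparse Teams).** *There are absolute constants $c,C>0$ with the following property. For every $\kappa>0$ there is $\eta_\kappa>0$ such that (1) holds for all $n,a,v$ with $na\le\eta_\kappa$.*

*Proof.* Put $X=S^*/S_0$. For $na$ small in terms of $\kappa$, inequality (5) and Propositions 3 and 4 give
$$\frac\pi2-X\le C\kappa^2,\qquad X-1\ge c\min\{1,\kappa^{-2}\}.$$

Next, set $x=\kappa/(2C_0)$ and $\mu=\max\{x^2,x^4\}$, so that $C_0\min\{\mu^{1/2},\mu^{1/4}\}=\kappa/2$. For small $na$, Proposition 2 and (3) give
$$\frac\pi2-X\ge c\min\{\kappa^2,1\},\qquad X-1\le C\kappa^{-2}.$$

In particular, $1<X<\pi/2$. Thus $\pi/2-X$ is comparable to $\min\{\kappa^2,1\}$, and $X-1$ is comparable to $\min\{1,\kappa^{-2}\}$. Their ratio is comparable to $\kappa^2$. ∎

## 5 Conclusions

We have extended the escape window of Franchi et al. (2016) from the encirclement circle to all directions around the target, and bounded its optimal value for sparse teams. For small $\kappa$, no motion with path curvature at most $\kappa$ improves on a uniformly rotating ring of the same speed by more than a relative $O(\kappa^2)$, even with centralized planning. A twisted ring achieves a gain of that order. For large $\kappa$, it approaches the area bound with a relative excess of order $\kappa^{-2}$, which is also optimal.

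The following questions remain open:

- the exact coefficients of $\kappa^2$ and $\kappa^{-2}$, which our proofs do not determine;
- whether Corollary 1 holds without a bound on the angular acceleration of the plane;
- the optimal window for dense teams, where $na$ is not small.
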